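# Offering Several Supplementary Network Technologies: A Sharp Coverage Window for Stable Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless providers bundle a base technology with supplementary ones that carry a fraction $\eta$ of a subscriber's traffic. With one supplement and congestion costs common to all users, adoption is known to converge to a unique equilibrium. We study $k$ supplements with a common coverage factor $\eta$, and users who each have their own nondecreasing congestion costs. Prices are fixed, users revise at a common rate, and demand is Lipschitz and free of ties. The equilibrium is always unique, but it need not be reached. For populations with a one-dimensional single-crossing type, we prove that global convergence is guaranteed if and only if
$$\max\Big\{\frac{\eta}{1-\eta},\frac{1-\eta}{\eta}\Big\}\le \sec^{k+1}\frac{\pi}{k+1}.$$
With two supplements this window is $1/9\le\eta\le8/9$. Outside it, adoption can cycle forever. For arbitrary populations, the same window is exact for local stability when demand is differentiable at equilibrium, and global convergence holds in the narrower window $|2\eta-1|\le1/(k+1)$. Finally, we list all menus of plans, with arbitrary fractional loads, that have a unique equilibrium for every population.

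## I. Introduction

A provider that prices a bundle, such as cellular plus WiFi, relies on a forecast of how many users will adopt it. The usual forecast is an equilibrium, which is informative only if it is unique and the market settles there.

Joe-Wong, Sen and Ha [1] established both properties for a base technology and one supplement. Their convergence proof uses Bendixson's criterion, which is specific to the plane, and all their users experience congestion alike. In practice a subscriber may choose among several WiFi or small-cell add-ons, and the harm she suffers from congestion on each depends on her device and location. The provider is unlikely to know these costs. We therefore look for guarantees that depend only on the plans offered, and answer four questions. The first three concern $k$ supplements with a common coverage factor $\eta$.

- *Can a second supplement make adoption cycle?* Yes. If $k=2$ and $\eta>8/9$ or $\eta<1/9$, some population with uniform types and linear congestion costs has periodic adoption at constant prices, although its equilibrium is unique (Props. 1 and 2).
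- *Which coverage factors guarantee convergence?* For users ordered by a single type, as in [1], we find the exact window for every $k$ (Theorem 1). Its half-width is asymptotic to $\pi^2/(8k)$.
- *Does the window depend on types being one-dimensional?* For local stability under differentiable demand it does not (Theorem 2). Global convergence holds for every population in a narrower window, also of width $\Theta(1/k)$ (Theorem 3).
- *Which other menus guarantee a unique equilibrium?* We give the complete list (Theorem 4). Among its members, only markets with a base plan and several supplements can fail to converge.

We do not settle global convergence for unordered populations when $\eta$ lies between the two windows.

Section II reviews earlier work. Section III presents the model and the main theorem, Section IV treats general populations and menus, and Section V concludes. All proofs are in the Appendix.

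## II. Related Work

### A. Technology Adoption

We use the dynamics of [1], which follow Sen et al. [2]. Related models treat femtocell entry [3] and bundles of licensed and unlicensed service [4]. If all users have the same congestion costs, the market has a potential, and convergence results for that setting are classical [5]. User-specific costs generally destroy the potential.

### B. User-Specific Congestion

Milchtaich [6] characterized the two-terminal networks with unique equilibrium flows for all user-specific costs. Cianfanelli and Como [7] proved convergence of logit dynamics on series compositions of parallel networks by $\ell_1$ contraction. We reuse that argument for the easy cases of Theorem 4. In these works a route either uses a link or does not. Our window comes from fractional use, and our classification allows any finite set of nonnegative load vectors that includes non-adoption.

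Bhattacharya and Makiranta [8] prove uniqueness by revealed preference when alternatives that gain share become less attractive relative to all those that lose share. Bundles need not satisfy this condition, though Prop. 1 uses similar reasoning. Ghosh [9] finds sharp convergence thresholds for finitely many users who split their traffic, in terms of how much their affine delays differ. Our threshold concerns the menu and allows any spread of costs. The determinant test behind Theorem 4 is essentially the strong sign determinacy of chemical reaction theory [10]. Our contribution there is to find all menus that pass it.

### C. The Secant Condition

The constant $\sec^n(\pi/n)$ is the classical stability threshold of a linear negative feedback loop with $n$ stages [11]. Arcak and Sontag [12] obtained a global version for a class of nonlinear one-way loops, and we borrow their geometric weights. In our market, influence runs both ways, and the pairs of plans that exchange users change with the state. Our Lyapunov functions adapt two ideas from conservation laws: Osher's E-flux inequality [13] and comparison with a family of steady states [14]. Theorem 2 shows that a single loop is the worst substitution pattern, in the spirit of Dmitriev and Dynkin's bound for stochastic matrices [15].

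## III. Technology Adoption Model

### A. User Adoption Decisions

A *plan* is a nonnegative vector $a$, where $a_j$ is the load a subscriber places on technology $j$. A *menu* is a finite set of plans containing non-adoption, $\emptyset=0$. Adoption shares $x=(x_a)$ produce loads $y=\sum_a x_a a$. A user of type $\theta$, drawn from an arbitrary probability space, has utility
$$U_a(\theta,y)=v_a(\theta)-\sum_j a_j\,c_j(\theta,y_j).\tag{1}$$
Here $v_a$ is intrinsic value net of price. Each cost $c_j(\theta,\cdot)$ is continuous and nondecreasing on $\mathbb R$, and may be taken constant outside the feasible range.

Let $H_a(y)$ be the fraction of users whose best plan is $a$. A *population* is a choice of these data such that $H$ is Lipschitz and, at each $y$, almost no user is indifferent between two plans. Users reconsider at rate $\rho>0$, so
$$\dot x_a=\rho\,\big(H_a(y)-x_a\big).\tag{2}$$
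An *equilibrium* is a rest point of (2). One exists by Brouwer's theorem.

A population is *ordered* if the following hold.

1. The type $\theta\in[0,1]$ has a bounded density.
2. The functions $v_a,c_j$ are continuous, and $c_j$ is Lipschitz in the load, uniformly in $\theta$.
3. There are a ranking of the plans and a $\sigma>0$ such that $U_a-U_{a'}-\sigma\theta$ is nondecreasing in $\theta$, for every $y$, whenever $a$ ranks above $a'$.

The linear model of [1] is ordered.

Until Section IV-B we consider a base technology $0$ and supplements $1,\dots,k$, with $k\ge1$ and $0<\eta<1$. Writing $e_j$ for the unit vectors, the menu is
$$\emptyset=0,\qquad b=e_0,\qquad \text{bundle } i=(1-\eta)e_0+\eta e_i\quad(1\le i\le k).\tag{3}$$

### B. Convergence and Stability

Define
$$G=\max\Big\{\frac{\eta}{1-\eta},\frac{1-\eta}{\eta}\Big\},\qquad G_n=\sec^n\frac\pi n\ \ (n\ge3),\qquad G_2=\infty .$$
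Since $-\log\cos$ is convex and vanishes at $0$, $G_n$ decreases with $n$.

**Proposition 1.** *Every population has exactly one equilibrium.*

Uniqueness does not imply convergence.

**Proposition 2.** *If $G>G_{k+1}$, some ordered population has a nonconstant periodic trajectory. For another, almost every trajectory fails to converge. Both have uniform types and costs that are linear on the feasible loads.*

For large $\eta$ the mechanism is as follows. An uncongested base network attracts non-adopters to the lowest-ranked bundle. Congestion on its supplement pushes users to the next bundle, and so on, until some switch to the base plan. They congest the base network, which reverses the inflow after a delay. A move from a bundle to the base plan adds $G$ times as much base load as a new bundle subscription, so $G$ is the gain of this loop.

No choice of nonlinear costs lets an ordered population sustain an oscillation at a gain of $G_{k+1}$ or less.

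**Proposition 3.** *For an ordered population, let $n-1$ be the number of bundles ranked between $\emptyset$ and $b$ or adjacent to one of them. If $G\le G_n$, the equilibrium is globally asymptotically stable.*

If all bundles outrank both $\emptyset$ and $b$, as in [1], then $n=2$, and adoption converges for every $k$ and $\eta$. In general $2\le n\le k+1$, so Props. 2 and 3 give our main result.

**Theorem 1.** *For the menu (3), adoption converges from every initial state, for every ordered population, if and only if*
$$G\le G_{k+1}.\tag{4}$$

Table I lists the windows. The only coverage factor that satisfies (4) for every $k$ is $1/2$. As an illustration, the WiFi share of $0.71$ measured in [1] satisfies (4) exactly when $k\le4$.

**Table I.** Coverage windows.

| $k$ | Window (4) | Window of Theorem 3 |
|---|---|---|
| 2 | $[1/9,\ 8/9]$ | $[1/3,\ 2/3]$ |
| 3 | $[1/5,\ 4/5]$ | $[3/8,\ 5/8]$ |
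| 4 | $\approx[0.257,\ 0.743]$ | $[2/5,\ 3/5]$ |
| 5 | $[27/91,\ 64/91]$ | $[5/12,\ 7/12]$ |

## IV. General Populations and Menus

### A. Unordered Populations

Without an ordering, users may be on the margin between all pairs of plans at once. This does not lower the local threshold.

**Theorem 2.** *For the menu (3), suppose (4) holds. For every population whose $H$ is differentiable at the equilibrium, all eigenvalues of the linearized dynamics have real part at most $-\rho$. In particular, the equilibrium is locally exponentially stable. If (4) fails, it is unstable for some such population.*

**Theorem 3.** *For the menu (3), if $|2\eta-1|\le1/(k+1)$, the equilibrium is globally asymptotically stable for every population.*

As $k\to\infty$, the ratio of the widths of the two windows tends to $\pi^2/4$.

### B. Other Menus

Rescaling a technology's unit of load does not change the model. Neither does deleting an unused technology, or merging two that all plans use in the same proportion. A menu is *reduced* if no deletion or merger is possible.

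**Theorem 4.** *A reduced menu on $m$ technologies has a unique equilibrium for every population if and only if, up to relabeling and rescaling technologies, it is one of the following.*

- *(A) A menu with $m\le1$, or with $m=2$ in which the lines joining pairs of plans have at most one positive and at most one negative slope.*
- *(B) Separate technologies: $\{0,e_1,\dots,e_m\}$.*
- *(C) Any two of three: $\{0,\ e_1+e_2,\ e_1+e_3,\ e_2+e_3\}$.*
- *(D) Non-adoption and the bundles of (3), with $k\ge2$, together with any subset of $\{e_0,\ (1-\eta)e_0\}$.*

*In cases (A)–(C), and in (D) without $e_0$, every trajectory converges for every population. In (D) with $e_0$, Theorems 2 and 3 hold, and some population cycles whenever (4) fails.*

Thus two supplements with *unequal* coverage, offered alongside the base plan, have multiple equilibria for some population. So does the two-provider menu proposed in Appendix D of [1], once congestion costs are user-specific.

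## V. Conclusion

With user-specific congestion costs, the convergence found in [1] survives with one supplement but can fail with two. For equal-coverage supplements and ordered users, it is guaranteed exactly in the window (4). It remains open whether all of this window guarantees global convergence for unordered populations.

## Appendix: Proofs

### A. Notation and Proposition 1

Rescale time so that $\rho=1$, and fix an equilibrium $x^*$ with loads $y^*$. Put $\alpha=\min\{\eta,1-\eta\}$ and $\beta=1-\alpha$, so that $G=\beta/\alpha$. If $\eta\ge1/2$, write $\mathrm{in}=\emptyset$ and $\mathrm{out}=b$. Otherwise exchange these names. We use the coordinates
$$z_0=\beta(x_{\rm out}-x^*_{\rm out})-\alpha(x_{\rm in}-x^*_{\rm in}),\qquad z_i=x_i-x_i^*\quad(1\le i\le k).$$
They lie in $[-1,1]$ and determine $x$. Since $y_0=1-\eta+\eta x_b-(1-\eta)x_\emptyset$, we have $z_0=y_0-y_0^*$ if $\eta\ge1/2$, and $z_0=y_0^*-y_0$ otherwise.

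Adding $(1-\eta)c_0(\theta,y_0)$ to every utility changes no choice. Afterwards the utility of bundle $i$ depends only on $y_i=\eta x_i$. That of $b$ is nonincreasing in $y_0$, and that of $\emptyset$ is nondecreasing in $y_0$. So plan $a$ has a utility $W_a(\theta,u_a)$ that is nonincreasing in a single number $u_a$, where
$$u_{\rm in}=-z_0,\qquad u_i=z_i,\qquad u_{\rm out}=z_0.\tag{5}$$

For any $u\in\mathbb R^{k+2}$, not necessarily of the form (5), let $D_a(u)$ be the mass choosing $a$, minus $x_a^*$. Ties are broken by a fixed priority order. Write $D_S=\sum_{a\in S}D_a$, and note that $\sum_aD_a=0$. The dynamics become
$$\dot z=F(z)-z,\qquad F_0=\beta D_{\rm out}-\alpha D_{\rm in},\qquad F_i=D_i.\tag{6}$$

**Lemma 1.** *If $u_a\ge u'_a$ for $a\in S$ and $u_a\le u_a'$ for $a\notin S$, then $D_S(u)\le D_S(u')$.*

*Proof.* Passing from $u$ to $u'$ weakly improves every plan in $S$ and weakly worsens every other plan. A user who chose in $S$ still does. ∎

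For $I\subseteq\{1,\dots,k\}$, let $O_I$ be the orthant where $z_0\ge0$, $z_i\ge0$ for $i\in I$, and $z_i\le0$ for the other bundles. Put
$$\ell_I(z)=z_0+\beta\sum_{i\in I}z_i-\alpha\sum_{i\notin I,\ i\ge1}z_i,\qquad N(z)=z_0+\sum_{i=1}^k(\beta z_i^++\alpha z_i^-).$$
On $O_I\setminus\{0\}$ we have $\ell_I=N>0$. From $\sum_aD_a=0$ we get $\ell_I(F)=D_{\{\rm out\}\cup I}$. Lemma 1 therefore gives
$$\ell_I\big(F(z)-F(z')\big)\le0\qquad\text{whenever } z-z'\in O_I.\tag{7}$$

If $z,z'$ are equilibria, label them so that $z-z'$ lies in some $O_I$. Then (7) reads $N(z-z')\le0$, so $z=z'$. This proves Prop. 1. ∎

### B. Proposition 2

Let $n=k+1$. The hypothesis forces $n\ge3$. Number the plans $0=\mathrm{in},1,\dots,k,n=\mathrm{out}$. Let $\theta$ be uniform, put $t_j=j/(n+1)$ for $1\le j\le n$, and let $x^*$ give all plans equal shares.

Choose smooth $\chi_j\ge0$ equal to $1$ near $t_j$ and to $0$ near every other $t_l$. For $K>0$ and loads in $[0,1]$, set
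$$c_0=K\alpha^{-2}\chi_1(\theta)(y_0-y_0^*),\qquad c_i=K\eta^{-2}\chi_{i+1}(\theta)(y_i-y_i^*),$$
and extend these as constants in the load. Let $v_j-v_{j-1}$ equal $\theta-t_j$ near $t_j$. Give it slope at least $1$ everywhere, and sufficiently large slope wherever some $\chi_l'\ne0$. This population is ordered.

Put $\xi_0=-z_0/\alpha$ and $\xi_i=z_i$. For $\theta$ near $t_j$,
$$W_j-W_{j-1}=\theta-t_j+K\xi_{j-1}.$$
So near $x^*$, the type separating plans $j-1$ and $j$ is $t_j-K\xi_{j-1}$. There (6) is exactly
$$\dot\xi_0=-(K+1)\xi_0-GK\xi_k,\qquad \dot\xi_i=K\xi_{i-1}-(K+1)\xi_i .$$
Its eigenvalues are $-1-K+KG^{1/n}\omega$, where $\omega^n=-1$.

By hypothesis $K_0=(G^{1/n}\cos(\pi/n)-1)^{-1}$ is positive. At $K=K_0$ there is a purely imaginary pair, which gives periodic orbits near $x^*$.

For $K>K_0$ the equilibrium is unstable. A convergent trajectory must tend to $x^*$, by Prop. 1, so it eventually lies in the stable subspace of the linear system. That subspace is a null set, and Lipschitz flows preserve null sets. Hence almost no trajectory converges. ∎

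### C. Proposition 3 and Theorem 1

We first give a convergence test, which is also used for Theorem 3.

**Lemma 2.** *Suppose there is a constant $C$ with the following property. For each $\varepsilon\in(0,1)$ there are bounded nondecreasing functions $p_0,\dots,p_k$, with $t\,p_i(t)\ge\varepsilon|t|$ on the range of $z_i$, such that at every state*
$$\sum_{i=0}^kp_i(z_i)\big(F_i(z)-z_i\big)\le C\varepsilon^2-\tfrac12V,\tag{8}$$
*where $V=\sum_iV_i$ and $V_i=\int_0^{z_i}p_i$. Then $x^*$ is globally asymptotically stable.*

*Proof.* Each $p_i$ has countably many jumps, and $\dot z_i=0$ at almost every time when $z_i$ is at one of them. So the left side of (8) equals $\dot V$ almost everywhere. Since $V\ge\varepsilon\|z\|_1$,
$$\|z(t)\|_1\le\varepsilon^{-1}V(z(0))e^{-t/2}+2C\varepsilon .$$
As $\varepsilon$ is arbitrary and $V$ is continuous with $V(0)=0$, this gives both stability and convergence. ∎

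Note that $V_i\le p_i(z_i)z_i$. We will always obtain $p_0$ from a function $P_{\rm in}$ by setting
$$p_0(t)=-P_{\rm in}(-t)/\alpha,\qquad P_{\rm out}(t)=-GP_{\rm in}(-t).\tag{9}$$
Then $p_0(z_0)F_0=P_{\rm in}(u_{\rm in})D_{\rm in}+P_{\rm out}(u_{\rm out})D_{\rm out}$.

Let $\mathcal P$ be the set of bounded nondecreasing $P:\mathbb R\to\mathbb R$ with $P(0)=0$ and $|P(t)|\ge\varepsilon$ for $t\ne0$. Order it by pointwise comparison of $|P|$. Call a set $R$ of triples $(s,r,f)$ *monotone* if it contains $(0,0,0)$ and any two of its triples satisfy
$$s\ge s',\quad r\le r',\quad (s,r)\ne(s',r')\quad\Longrightarrow\quad f\ge f'.$$

**Lemma 3.** *Let $R$ be monotone, $\kappa>0$ and $Q\in\mathcal P$. Define $P(0)=0$ and*
$$P(s)=\max\Big\{\varepsilon,\ \sup_{s'\le s}\min\{Q(r'),f'/\kappa\}\Big\}\quad(s>0),$$
$$P(s)=\min\Big\{-\varepsilon,\ \inf_{s'\ge s}\max\{Q(r'),f'/\kappa\}\Big\}\quad(s<0),$$
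*where $(s',r',f')$ ranges over $R$. Then $P\in\mathcal P$, $|P|\le\sup|Q|$, and $Q\mapsto P$ preserves order. For every $(s,r,f)\in R$,*
$$f\cdot\big(Q(r)-P(s)\big)\le\kappa P(s)\big(Q(r)-P(s)\big)+\kappa\varepsilon|Q(r)-P(s)|.\tag{10}$$

*Proof.* Only (10) needs an argument. If $s=0$, comparison with $(0,0,0)$ gives $fQ(r)\le0$. By symmetry we may assume $s>0$.

- If $Q(r)>P(s)$, the definition of $P$ gives $f\le\kappa P(s)$.
- If $Q(r)<P(s)=\varepsilon$, then $r\le0$. So $f\ge0=\kappa P(s)-\kappa\varepsilon$.
- If $Q(r)<P(s)$ and $P(s)>\varepsilon$, take any $p$ strictly between $Q(r)$ and $P(s)$. Some triple has $s'\le s$, $Q(r')>p$ and $f'>\kappa p$. Then $r'>r$, so $f\ge f'>\kappa p$. Hence $f\ge\kappa P(s)$.

Each case gives (10). ∎

We now prove Prop. 3 in five steps.

**Step 1: unused plans.** For $u_a<-1$, which no state attains, redefine $W_a(\theta,u_a)=W_a(\theta,-1)-1-u_a$. Single crossing, with the same $\sigma$, holds for all $u\in\mathbb R^{k+2}$. Indeed, up to a constant, each difference $W_a-W_{a'}$ is a difference $U_a-U_{a'}$ at some load vector or, for the pair $b,\emptyset$, a convex combination of two such differences.

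Given a state, let $E(\theta)=\max_aW_a(\theta,u_a)$. For the top and bottom plans of the ranking put $\hat u_a=u_a$. For every other plan, let $\hat u_a$ be the largest number at most $u_a$ for which $W_a(\theta,\hat u_a)\ge E(\theta)$ for some $\theta\in[0,1]$.

By continuity, replacing $u$ by $\hat u$ leaves $E$ unchanged, and each user's choice remains optimal. Every plan other than the top and bottom ones is now optimal for some type. Also
$$\hat u_a<u_a\ \Longrightarrow\ H_a=0.\tag{11}$$

Let $a'$ rank immediately above $a$, and suppose $\theta$ strictly prefers $a'$ to $a$ at $\hat u$. Unless $a$ is the bottom plan, it is optimal for some type below $\theta$, so $\theta$ prefers $a$ to all lower plans. Hence $\theta$ chooses $a'$ or a higher plan. Symmetrically, a type that strictly prefers $a$ chooses $a$ or a lower plan. Thus the mass preferring $a'$ to $a$ at $\hat u$ equals the total demand for $a'$ and the plans above it.

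**Step 2: a tree of flows.** Let $\hat u^*$ be the value of $\hat u$ at $x^*$, so $\hat u^*\le0$. Form a path whose nodes are the plans in rank order, and give node $a$ the coordinate $\hat u_a-\hat u_a^*$. Call its edges *rank edges*.

If $\mathrm{in}$ is an end of this path, call it the *source*. Otherwise attach to it a new leaf, the source, with coordinate $u_{\rm in}$. Define the *sink* from $\mathrm{out}$ in the same way. The route from source to sink has exactly $n$ edges, with $n$ as in Prop. 3. Orient every edge toward the sink.

The flow $f$ on a rank edge is the sum of $D_a$ over the plans on its head's side. A new source edge has flow $-D_{\rm in}$, and a new sink edge has flow $D_{\rm out}$. Always $|f|\le1$. The net inflow is $D_i$ at bundle $i$, $D_{\rm in}$ at the source, $D_{\rm out}$ at the sink, and zero at any other node.

For each edge, let $R$ be the set of triples (tail coordinate, head coordinate, flow) as the state varies. We check that $R$ is monotone.

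- On a rank edge, Step 1 shows that $f$ is the mass preferring head to tail at $\hat u$, minus its equilibrium value. This is a Lipschitz function $f(s,r)$, nondecreasing in $s$ and nonincreasing in $r$.
- On a new source edge, the premise gives $\hat u_{\rm in}\le\hat u'_{\rm in}\le u'_{\rm in}\le u_{\rm in}$, with some inequality strict. By (11), $f=x^*_{\rm in}\ge f'$.
- On a new sink edge, the premise similarly gives $\hat u'_{\rm out}<u'_{\rm out}$. So $f'=-x^*_{\rm out}\le f$.

**Step 3: the functions.** Let $g=(1-\tau)G^{1/n}$, where $\tau\in(0,1/2]$ will be chosen independently of $\varepsilon$. Give the $j$th edge of the route the weight $\kappa_j=g^{-2(j-1)}$, and give all other edges the weight $\varepsilon^2$.

Start from any $P_{\rm in}\in\mathcal P$ with $|P_{\rm in}|\le1$, and assign $P_{\rm out}$ from (9) to the sink. Apply Lemma 3 along each edge, from head to tail, with $\kappa$ equal to the edge's weight. This assigns to every node a function in $\mathcal P$ bounded by $G$. The function at the source is bounded by $1$, because $\kappa_1=1$.

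We have defined an order-preserving self-map of the complete lattice $\{P\in\mathcal P:|P|\le1\}$. By Tarski's theorem it has a fixed point. We choose it, so that the source's function is $P_{\rm in}$ itself.

There is an $L>0$, independent of $\varepsilon$ and $\tau$, with
$$|P_{\rm in}(s)|\le\max\{\varepsilon,L|s|\}.\tag{12}$$
To see this, note that at the tail of a rank edge $|P(s)|\le\max\{\varepsilon,|f(s,0)|/\kappa\}$. This proves (12) if the first edge is a rank edge.

Otherwise the second edge is a rank edge, and it suffices to show $|P(s)|\le|Q(s)|$ across the first. A triple with $f'>0$ requires $x^*_{\rm in}>0$. Then $\hat u^*_{\rm in}=0$, so $r'\le s'$. A triple with $f'<0$ has $H_{\rm in}>0$, so $r'=s'-\hat u^*_{\rm in}\ge s'$. The formulas in Lemma 3 now give $|P(s)|\le|Q(s)|$.

Define $p_0$ by (9). For bundle $i$, with node function $P^{(i)}$, put $p_i(t)=P^{(i)}(t-\hat u_i^*)$. If $\hat u_i^*<0$, then $x_i^*=0$ and $z_i\ge0$ at every state. So the sign requirement of Lemma 2 holds in all cases.

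**Step 4: summation by parts.** By (11), either $\hat u_i=z_i$ or $D_i\le0$. Hence $p_i(z_i)D_i\le P^{(i)}(\hat u_i-\hat u_i^*)D_i$.

Call a node's function, evaluated at its coordinate, the node's *value*. Then $\sum_{i\ge0} p_iF_i$ is at most the sum over nodes of value times net inflow. This equals the sum over edges of flow times (head value minus tail value).

Let $P_0,\dots,P_n$ be the values along the route, so that $P_n=-GP_0$. Each edge off the route contributes $O(\varepsilon^2)$ by (10). Applying (10) on the route as well,
$$\sum_{i=0}^kp_iF_i\le\sum_{j=1}^n\kappa_jP_{j-1}(P_j-P_{j-1})+\varepsilon\sum_{j=1}^n\kappa_j|P_j-P_{j-1}|+O(\varepsilon^2).\tag{13}$$

**Step 5: the quadratic form.** Put $q_j=g^{-j}P_j$ and $q=(q_0,\dots,q_{n-1})$. The first sum on the right of (13) is $g\sum_{j=1}^nq_{j-1}q_j-|q|^2$, where $q_n=-(1-\tau)^{-n}q_0$.

The signed cyclic shift is orthogonal, and its eigenvalues are the $n$th roots of $-1$. Therefore
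$$\sum_{j=1}^{n-1}q_{j-1}q_j-q_{n-1}q_0\le\cos(\pi/n)\,|q|^2 .$$
The hypothesis $G\le G_n$ gives $g\cos(\pi/n)\le1-\tau$. So, for a constant $C_1$ depending only on $G$ and $n$,
$$\sum_{i=0}^kp_iF_i\le-\tau|q|^2+C_1\tau|q_0||q|+C_1\varepsilon|q|+O(\varepsilon^2).$$

Fix $\tau$ with $LC_1^2\tau\le2$. Then $C_1\tau|q_0||q|\le q_0^2/L+\tau|q|^2/2$, and $C_1\varepsilon|q|\le\tau|q|^2/2+O(\varepsilon^2)$. By (12) and $\alpha\le1/2$,
$$q_0^2/L\le|q_0||z_0|+\varepsilon^2/L\le\tfrac12p_0(z_0)z_0+\varepsilon^2/L .$$
Hence $\sum_ip_iF_i\le\frac12p_0(z_0)z_0+O(\varepsilon^2)$, which implies (8). Lemma 2 proves Prop. 3. Together with Prop. 2 and $G_{k+1}\le G_n$, this proves Theorem 1. ∎

### D. Theorem 2

The last assertion was shown in Appendix B. For the first, let $M$ be the derivative of $F$ at $0$ and put $n=k+1$. We must show that $M$ has no eigenvalue with positive real part.

By (7), $\ell_I(M\delta)\le0$ for $\delta\in O_I$. So along a solution of $\dot\delta=M\delta$, the function $N(\delta)$ is nonincreasing on any time interval where $\delta_0\ge0$.

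Suppose $\mu+\mathrm i\omega$ is an eigenvalue with $\mu>0$. It gives a real solution $\delta(t)=e^{\mu t}\xi(t)$, where $\xi$ never vanishes and its coordinates are sinusoids of frequency $\omega$. If $\xi_0$ does not change sign, we may assume $\xi_0\ge0$. Then $N(\delta(t))$ is both nonincreasing and unbounded above, which is impossible.

Otherwise, rescale and shift time so that $\omega=1$ and $\xi_0\ge0$ on $[0,\pi]$. On this interval $h=N(\xi)$ is positive and satisfies $h'\le-\mu h$. Each $\xi_i$ changes sign at most once in $(0,\pi)$. So the interval splits into at most $n$ pieces, of lengths $\vartheta_j$, on each of which $h$ is a sinusoid.

On such a piece, $h$ is a positive multiple of $\cos\phi$, with the phase $\phi$ confined to $(0,\pi/2)$. Hence $\vartheta_j<\pi/2$, which forces $n\ge3$. Across the piece, $h$ is multiplied by $\cos(\phi+\vartheta_j)/\cos\phi<\cos\vartheta_j$. By concavity of $\log\cos$,
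$$h(\pi)/h(0)<\prod_j\cos\vartheta_j\le\cos^n(\pi/n).$$
But $\xi(\pi)=-\xi(0)$ and $\xi_0(0)=0$, so $h(\pi)\ge h(0)/G$. Thus $G>G_n$, contradicting (4). ∎

### E. Theorem 3

If $\eta=1/2$, (7) shows that the norm $|z_0|+\frac12\sum_{i\ge1}|z_i|$ decays at rate at least $1$. So assume $G>1$. We construct the functions of Lemma 2 from a curve of steady states of the bundles.

**Steady states.** Ties involving a bundle are null at every $u$, so each $D_i$ is continuous. Only ties between in and out can matter. Write $D^-$ when they go to in, and $D^+$ when they go to out. Then $D^-_{\rm out}$ is lower semicontinuous and $D^+_{\rm out}$ is upper semicontinuous. They agree at points of the form (5).

Given $u_{\rm in}=s$ and $u_{\rm out}=r$, Brouwer's theorem yields $\zeta\in\mathbb R^k$ with $\zeta_i=D_i(s,\zeta,r)$ for all $i$. Suppose $\zeta'$ corresponds to $(s',r')\le(s,r)$. Lemma 1, applied to $S=\{i:\zeta'_i>\zeta_i\}$, gives $\sum_S\zeta_i'\le\sum_S\zeta_i$, so $S$ is empty. Thus $\zeta(s,r)$ is unique and nondecreasing. It is continuous by uniqueness and compactness.

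Put $B^\pm(s,r)=D^\pm_{\rm out}(s,\zeta(s,r),r)$. By Lemma 1 it is nondecreasing in $s$. It is nonincreasing in $r$, because $B^\pm=-D^\pm_{\rm in}-\sum_i\zeta_i$. Also $B^\pm(0,0)=0$. For $t\ge0$, Lemma 1 and the Lipschitz property of $H$ give
$$B^-(t,0)\le-D_{\rm in}(t,0,-t)\le Lt,\tag{14}$$
and likewise $B^+(-t,0)\ge-Lt$.

**The curve.** Put $s(\lambda)=0$ for $|\lambda|\le\varepsilon$, and let $r(\lambda)=-s(-\lambda/G)$. Continue by
$$s(\lambda)=\max\{t\in[0,2]:B^-(t,r(\lambda))\le\lambda\}\qquad(\lambda>\varepsilon),$$
$$s(\lambda)=\min\{t\in[-2,0]:B^+(t,r(\lambda))\ge\lambda\}\qquad(\lambda<-\varepsilon).$$
By induction over the ranges $|\lambda|\le G^j\varepsilon$, these define nondecreasing functions. We have $|s(\lambda)|=2$ for $|\lambda|\ge1$. The definitions and semicontinuity give
$$B^-(s(\lambda),r(\lambda))\le\lambda+\varepsilon\ \text{ if }s(\lambda)>-2,\qquad B^+(s(\lambda),r(\lambda))\ge\lambda-\varepsilon\ \text{ if }s(\lambda)<2.\tag{15}$$

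Let $\gamma(\lambda)=\big(s(\lambda),\zeta(s(\lambda),r(\lambda)),r(\lambda)\big)$. Invert its coordinates by
$$P_a(t)=\int_0^G\mathbf 1[\gamma_a(\lambda)<t]\,d\lambda-\int_{-G}^0\mathbf 1[\gamma_a(\lambda)>t]\,d\lambda .$$
Each $P_a$ lies in $\mathcal P$, and $P_{\rm out}(t)=-GP_{\rm in}(-t)$ for $|t|\le1$. Define $p_0$ by (9), and let $p_i=P_i$.

If $0<t\le1$ and $\varepsilon<\lambda<P_{\rm in}(t)$, then $\lambda<B^-(t,r(\lambda))\le Lt$ by (14). The negative side is symmetric, so (12) holds on $[-1,1]$.

**The estimate.** Fix a state with $z_0\ge0$. The case $z_0<0$ is its mirror image, with $B^+$ in place of $B^-$. Abbreviate $P_a=P_a(u_a)$ and $p_0=p_0(z_0)$, so that $P_{\rm in}=-\alpha p_0$ and $P_{\rm out}=\beta p_0$. Let $S_\lambda=\{a:P_a>\lambda\}$. Since $\sum_aD_a=0$,
$$\sum_{i=0}^kp_iF_i=\sum_aP_aD_a(u)=\int_{-G}^GD_{S_\lambda}(u)\,d\lambda .$$
For $\lambda\in(-G,G)$ different from every $P_a$, we have $u_a\ge\gamma_a(\lambda)$ on $S_\lambda$ and $u_a\le\gamma_a(\lambda)$ off it. So Lemma 1 gives
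$$D_{S_\lambda}(u)\le D^-_{S_\lambda}(\gamma(\lambda)).\tag{16}$$

Summing over bundles only, put $Y(\lambda)=\sum_{i:P_i>\lambda}\gamma_i(\lambda)$ for $\lambda>0$, and $Y(\lambda)=-\sum_{i:P_i<\lambda}\gamma_i(\lambda)$ for $\lambda<0$. Then $Y\ge0$, and Young's identity for inverse functions gives
$$\int_{-G}^G Y=\sum_{i\ge1}\int_0^{P_i}\gamma_i=\sum_{i\ge1}(P_iz_i-V_i).$$

Outside $[P_{\rm in},P_{\rm out}]$, either $S_\lambda$ or its complement contains only bundles. There the right side of (16) equals $Y(\lambda)$.

The values $P_i$ cut $(P_{\rm in},P_{\rm out})$ into at most $k+1$ cells. On each cell $S_\lambda$ is constant and contains out but not in, and $s(\lambda)\ge u_{\rm in}\ge-1$. Apply (15) and (16) at points tending to the cell's left endpoint $\underline\lambda$. Since $\gamma$ is nondecreasing, throughout the cell
$$D_{S_\lambda}(u)\le\underline\lambda+\varepsilon+Y(\lambda).$$
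The cell lengths $\Delta_j$ sum to $p_0$, and $\beta^2-\alpha^2=|2\eta-1|$. Hence
$$\int_{P_{\rm in}}^{P_{\rm out}}\underline\lambda\,d\lambda=\frac{P_{\rm out}^2-P_{\rm in}^2}2-\frac12\sum_j\Delta_j^2\le\frac{p_0^2}2\Big(|2\eta-1|-\frac1{k+1}\Big)\le0 .$$

The left side of (8) is therefore at most $\varepsilon|p_0|-p_0z_0-\sum_{i\ge1}V_i$. If $|z_0|\ge2\varepsilon$, then $\varepsilon|p_0|\le\frac12p_0z_0$. Otherwise $\varepsilon|p_0|=O(\varepsilon^2)$ by (12). So (8) holds, and Lemma 2 applies. ∎

### F. Theorem 4

We regard each technology as a coordinate function on plans.

**A determinant test.** Suppose every population has a unique equilibrium. Let $d_i=a_i-b_i$, $1\le i\le r$, be differences of plans, and let $f_i$ be technologies with $f_i(d_i)>0$. We claim that $M=[f_i(d_j)]$ has $\det M\ge0$.

If not, $M$ has a real eigenvalue $-\mu<0$. Put $K=r/\mu$ and $y^*=\sum_i(a_i+b_i)/(2r)$, and take $r$ classes of equal mass. Class $i$ values $b_i$ at $0$ and $a_i$ uniformly on $[-\frac12,\frac12]$. Its values for other plans are independent, atomless and prohibitively low. Its only congestion cost is $Kf_i(y-y^*)/f_i(d_i)$ on technology $f_i$, frozen outside the feasible range.

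If a fraction $\frac12+s_i$ of class $i$ takes $a_i$, the equilibrium condition for small $s$ is $s=-Ms/\mu$. Every small eigenvector for $-\mu$ solves it, and these solutions have distinct loads. This proves the claim.

The cases $r=2$ and $r=3$ have the following consequences.

(S) *For two technologies $f,g$, the finite nonzero ratios $g(d)/f(d)$ over differences $d$ of plans take at most one positive and one negative value.* Indeed, the test says that the quotient of any two such ratios is at most $1$.

(T) *Let plans $p,q,r,s$ have affinely independent images under $(f,g,h)$, with $g(p)\ne g(r)$ and $h(q)\ne h(s)$. Then $f(a-a')$ cannot take both signs for $a\in\{p,r\}$ and $a'\in\{q,s\}$.* Indeed, the determinant of the images of $a-a'$, $p-r$ and $q-s$ is the same nonzero number for all four choices.

Say that $f$ *splits* four plans if they can be labeled so that $f(p),f(q)<f(r),f(s)$. Say that it *respects* a partition of them into two pairs if it is constant on each pair.

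**Claim.** *If $f$ splits four plans whose images under $(f,g,h)$ are affinely independent, then $f,g,h$ respect the three pairings, one each.*

Apply (T), with $g,h$ in both orders, to the pairings $pr|qs$ and $ps|qr$. For each pairing, either one of $g,h$ respects it, or both are constant on one of its pairs. Suppose the second alternative holds for one pairing. Then either alternative for the other makes three images collinear or makes $g$ or $h$ constant, contrary to independence.

So one of $g,h$ respects $pr|qs$ and the other respects $ps|qr$. In particular $g$ splits the four plans. The same argument applied to $g$ shows that $f$ respects $pq|rs$. This proves the Claim.

**Necessity.** If $m\le2$, (S) gives (A). Let $m\ge3$, so the menu is not collinear.

*Case 1: no technology splits any four plans.* Let $\ell_f$ be the second smallest value of $f$, counted with multiplicity. At most one plan lies above $\ell_f$ and at most one below. Call such plans *exceptional* for $f$.

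No plan $p$ is exceptional for two technologies $f,g$. Otherwise the ratios $g(p-a)/f(p-a)$ would all have one sign, and so be equal by (S). Then $f$ and $g$ would be proportional.

If $\ell_f>0$, the plan $0$ is exceptional for $f$, so at most one technology has $\ell_f>0$. Each remaining technology is used by exactly one plan, and these plans are distinct. If every $\ell_f=0$, the menu is (B).

Otherwise, call the technology with $\ell_f>0$ the base. Every plan that uses another technology has base load $\ell_f$. The remaining nonzero plans use only the base, with load $\ell_f$ or one larger value. This is (D).

*Case 2: some $f$ splits four plans.* Suppose first that the menu lies in a plane. Four noncollinear points determine at least four directions. By (S) there are exactly four, and the kernels of any two technologies are nonadjacent members of their cyclic order. This is impossible for three technologies, so the menu is not planar.

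A threshold on $f$ divides the menu into two parts, each with at least two plans. Some two plans from one part and two from the other are affinely independent. Otherwise, choose distinct lines, each through two plans of one part. They would span a plane, and every other plan would have to lie in it.

Call these four plans $T$, and extend $f$ to coordinates $(f,g,h)$ on their affine hull. By the Claim, after an affine rescaling their images are $000,110,101,011$.

Let $a$ be another plan. In each pair of coordinates, $T$ projects onto the corners of the unit square. By (S), $a$ projects to a corner or to the center. So its image is a vertex or the center of the cube.

If this image differs from those of $T$, by symmetry we may take it to be $(t,t,t)$ with $t\in\{\frac12,1\}$. Then $g$ splits the independent points $000,101,110,(t,t,t)$. But $f$ takes the values $0,1,1,t$ on them, contrary to the Claim.

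So $a$ has the same image as some $p\in T$. Any technology that is nonconstant on $T$ can replace one of $f,g,h$ while preserving independence. By the Claim, every technology therefore respects a pairing of $T$, and likewise of $(T\setminus\{p\})\cup\{a\}$. Its values on the three common plans determine its fourth value, so $a=p$, a contradiction.

Thus the menu is $T$. Each technology respects a pairing and vanishes at $0$, which gives (C).

**Sufficiency.** Suppose a user without ties chooses $a$ at loads $y$ and $a'\ne a$ at $y'$. Put $d=a-a'$. Adding the two preference inequalities gives $\sum_jd_j\big(c_j(\theta,y_j)-c_j(\theta,y_j')\big)<0$. Hence
$$d_j(y_j-y'_j)<0\quad\text{for some }j.\tag{17}$$
Loads obey $\dot y=\sum_aH_a(y)a-y$, and their convergence implies that of $x$.

Consider $m\le1$, (B), (C), or (D) without $e_0$. After rescaling, every nonzero difference of plans has either one nonzero entry or two of equal magnitude. Then (17) gives $\sum_jd_j\operatorname{sign}(y_j-y_j')\le0$. Averaging over users, $\|y-y'\|_1$ decays at rate at least $1$ along any two trajectories. This gives uniqueness and convergence.

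Consider (A) with $m=2$. Let $\delta$ be the difference of two equilibrium load vectors, and reflect the axes so that $\delta\ge0$. Choose a strictly positive vector $\nu$, orthogonal to the direction of negative slope if there is one. By (17), each user's nonzero change $d$ has a negative entry, so $\nu\cdot d\le0$. Averaging gives $\nu\cdot\delta\le0$, so $\delta=0$.

By (17) again, the demanded load on each technology is nonincreasing in its own load. So this Lipschitz planar field has divergence at most $-2$ almost everywhere, and its flow strictly shrinks area. There is therefore no periodic orbit or homoclinic loop. By the Poincaré–Bendixson theorem, every trajectory converges to the unique equilibrium.

Finally, (D) with $e_0$ is the menu (3), possibly with the extra plan $t=(1-\eta)e_0$. Count each subscriber of $t$ as $1-\eta$ of a subscriber of $b$ and $\eta$ of a non-adopter. This preserves the loads and (6).

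The shifted utility $W_t$ does not depend on the state. So Lemma 1 holds for both $S$ and $S\cup\{t\}$, and hence for the recounted demand of $S$, which is a convex combination of the two. Ties involving $t$ are null at every $u$. The proofs of Prop. 1 and Theorems 2 and 3 therefore apply unchanged. For cycles and instability, use Prop. 2 and make $t$ prohibitively expensive. ∎
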